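# THE ZERO-BIAS THRESHOLD IN ORTHOGONAL REGRESSION WITH GROSS ERRORS INDEPENDENT OF THE SIGNAL

Claude

*Autonomous unpublished manuscript*

A hyperplane is to be estimated from points measured with error in every coordinate. The errors are independent of the true points (the signal). They are Gaussian, except for a fraction $\epsilon$ whose distribution is arbitrary. We show that the resulting bias can sometimes be removed entirely.

For signals in the plane, and for signals with independent factors in any dimension, we find the exact threshold $\epsilon^*$, assuming that the factors have finite means and characteristic functions with only isolated zeros. Below $\epsilon^*$ an estimate which does not use the signal distribution is consistent, uniformly over the contamination, and its rate is $n^{-1/2}$ if the zeros are simple. Above $\epsilon^*$ the hyperplane is not identifiable. The threshold is determined by the real zeros of the characteristic functions and can be arbitrarily close to one.

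When there are no zeros, every $\epsilon>0$ causes bias. We find the order of the minimax bias for Gaussian signals in all dimensions, and its exact derivative at $\epsilon=0$ for a class of planar signals.

*Key words and phrases.* Bias robustness, errors-in-variables, structural relationship, identifiability, characteristic function, Tauberian theorem.

## 1. Introduction

We consider independent observations in $R^{p+1}$ which follow the structural model

$$Z_i=z_i+e_i,\qquad \beta_0'z_i=\alpha_0,\qquad \|\beta_0\|=1. \tag{1}$$

The signal $z_i$ has an unknown distribution $G$, not concentrated on any smaller flat. The error $e_i$ is independent of $z_i$, and its distribution $K$ belongs to the gross-error neighborhood of Huber (1964),

$$\mathscr K_\epsilon=\{(1-\epsilon)N(0,\sigma^2I)+\epsilon H:\ H\text{ arbitrary}\},\qquad 0<\epsilon<1. \tag{2}$$

Thus the data have distribution $F=G*K$. The gross errors may be asymmetric, correlated across coordinates and without moments. We also use the larger class $\mathscr K_\epsilon^+$, in which $\sigma^2I$ is replaced by an unknown matrix $\Omega\le\sigma^2I$. In that class the ratios of the error variances are unknown. We regard $\epsilon$ and $\sigma$ as given and choose units so that $\sigma=1$.

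Estimation error is measured by the angle $\theta(\beta,\beta_0)=\arccos|\beta'\beta_0|$. The asymptotic bias $b(G,K)$ of an estimate $\hat\beta_n$ is the infimum of the numbers $b$ for which $P\{\theta(\hat\beta_n,\beta_0)>b\}\to0$. The *minimax bias* is

$$A(\epsilon,G)=\inf_{\hat\beta_n}\ \sup_{\tilde G,\ K\in\mathscr K_\epsilon}b(\tilde G,K), \tag{3}$$

where the infimum is over all estimates and $\tilde G$ ranges over the images of $G$ under rigid motions. If the normals of $G$ and such a $\tilde G$ make an angle $\psi$, the triangle inequality gives

$$G*K=\tilde G*\tilde K\ \text{ for some }K,\tilde K\in\mathscr K_\epsilon\quad\Longrightarrow\quad A(\epsilon,G)\ge\psi/2. \tag{4}$$

Zamar (1989, 1992) developed the bias theory of orthogonal regression $M$-estimates. The 1992 paper takes a Gaussian signal whose covariance $\Sigma$ has smallest positive eigenvalue $\Delta^2$, and lets a fraction $\epsilon$ of the *observations* be arbitrary. The best $M$-estimate locates a strip containing as many points as possible. The sine of its maximum angular bias has order $\sqrt\epsilon/\Delta$ for small $\epsilon$, and its breakdown point is below $1/2$. In that neighborhood some bias is unavoidable whatever the signal, because a small rotation changes the central distribution little in total variation.

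Model (2) is the part of that neighborhood in which the outliers are faulty measurements of genuine points. In ordinary regression the distinction is decisive. Asymmetric errors independent of the regressors do not bias robust slope estimates [Carroll and Welsh (1988)]; see Xie, Gao and Lafferty (2025) and Diakonikolas, Gao, Kane, Pensia and Xie (2026) for recent work on contaminated responses. These results rely on clean regressors, and (1) has none.

For the plane, Reiersøl (1950) proved that Gaussian errors with unknown covariance leave the slope identifiable exactly when the signal is not Gaussian. He also treated errors with independent coordinates. Bickel and Ritov (1987) studied efficient estimation. Gross errors destroy both normality and independence of the coordinates, so this theory does not say whether their bias can be removed.

We show that the answer depends on the real zeros of the characteristic function of the signal. For a gamma signal, every $\epsilon>0$ causes bias. For a uniform signal with standard deviation $3\sigma$, the slope can be estimated at the rate $n^{-1/2}$ with 75% gross errors, and it is not identifiable with 76%.

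Reading a direction from the zeros of a Fourier transform is an old device in image restoration, where it reveals the direction of motion blur [Gennery (1973), Cannon (1976)]. What is added here is the exact amount of arbitrary contamination that the zeros withstand, and the proof that no other feature of the data withstands more.

Section 2 gives the threshold, for signals with independent factors, and the estimate which attains it. Section 3 treats arbitrary signals and the size of the bias when there are no zeros. Section 4 discusses an extension and some limitations.

Throughout, $\hat K(w)=\int e^{iw'x}K(dx)$ and $Y\sim N(0,1)$. The $N(0,\tau^2I)$ density in the relevant dimension is denoted $\phi_\tau$, and $\phi=\phi_1$.

## 2. The zero-bias threshold

In this section we assume the following.

**CONDITION F.** *The signal is $z=\mu+\xi_1a_1+\dots+\xi_pa_p$, where the $a_j$ are linearly independent unit vectors and the $\xi_j$ are independent and nondegenerate, with finite means. The characteristic function $g_j$ of $\xi_j$ has only isolated real zeros, possibly none.*

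For $p=1$ the factor structure is no restriction. The condition on the zeros holds if $\xi_j$ has an exponential moment or is infinitely divisible. Let $T_j$ be the set of positive zeros of $g_j$.

For $T\subset(0,\infty)$, let $\mathscr P(T)$ be the set of finite sums

$$f(x)=1+\sum_{t\in T}c_t\cos(tx)$$

which are nonnegative on the whole line. Since $c_t/2$ is the mean value of $f(x)\cos(tx)$, we have $|c_t|\le2$. Define

$$m(T)=\sup_{f\in\mathscr P(T)}Ef(Y),\qquad \epsilon^*(G)=1-\frac1{\min_j m(T_j)}. \tag{5}$$

Our main result is the following.

**THEOREM 1.** *Suppose that Condition F holds.*

(a) *If $\epsilon<\epsilon^*(G)$, then $A(\epsilon,G)=0$. The estimate $\hat\beta_n$ defined by (7) below, which does not depend on $G$, satisfies*

$$\sup_{K\in\mathscr K_\epsilon^+}P\{\theta(\hat\beta_n,\beta_0)>\eta\}\to0\qquad\text{for all }\eta>0.$$

*If in addition the zeros of the $g_j$ are simple, then*

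$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{K\in\mathscr K_\epsilon^+}P\{\sqrt n\,\theta(\hat\beta_n,\beta_0)>M\}=0.$$

(b) *If $\epsilon>\epsilon^*(G)$, there are a rotated copy $\tilde G$ of $G$, with a different normal, and $K,\tilde K\in\mathscr K_\epsilon$ such that $G*K=\tilde G*\tilde K$. Hence $A(\epsilon,G)>0$.*

**REMARK 1.** The threshold is the same whether $\Omega$ is known to equal $\sigma^2I$ or is only bounded by it. Knowing the shape of $G$ does not change it either. It depends on the factors and not otherwise on $p$.

**REMARK 2.** If some $T_j$ is empty, then $\epsilon^*=0$. Otherwise let $t_j=\min T_j$. The choice $f(x)=1+\cos(t_jx)$ gives $\epsilon^*\ge\min_j(1+e^{t_j^2/2})^{-1}>0$.

*Two examples.* Let $\xi_j$ be uniform on an interval of length $\ell=\sqrt{12}\,\Delta$. Then $\mathscr P(T_j)$ consists of the even nonnegative trigonometric polynomials with period $\ell$ and mean 1. The periodized normal density is largest at zero, so the Fejér kernels approach the supremum in (5), and

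$$m(T_j)=\ell\sum_{k=-\infty}^\infty\phi(k\ell).$$

If all factors are of this kind, $1-\epsilon^*\sim\sqrt{\pi/6}/\Delta$ as $\Delta\to\infty$.

Next let $\xi_j=\pm\Delta$ with equal probabilities. The constraint on $f$ is now $f(x)+f(x+2\Delta)=2$. The periodized normal density is unimodal, so the supremum is approached by the Fejér means of a jump function, and

$$m(T_j)=2P\{\cos(\pi Y/2\Delta)>0\}.$$

Table 1 gives some values.

TABLE 1
*The threshold $\epsilon^*$ when all factors have standard deviation $\Delta\sigma$*

| $\Delta$ | Uniform | Two-point | Gaussian or gamma |
|---|---|---|---|
| 1.0 | 0.280 | 0.270 | 0 |
| 1.5 | 0.518 | 0.423 | 0 |
| 2.0 | 0.638 | 0.476 | 0 |
| 3.0 | 0.759 | 0.499 | 0 |
| 10.0 | 0.928 | 0.500 | 0 |

*The estimate.* Since $|\hat F(w)|=|\hat K(w)|\prod_j|g_j(w'a_j)|$, the function $\hat F$ vanishes on the parallel hyperplanes $\{w:w'a_j=t\}$, $t\in T_j$. The contamination can create other hyperplanes of zeros. We therefore look for families of them which are too rich to be its work.

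For a unit vector $b$, put $P_b=I-bb'$ and $v=b+P_bW$, where $W\sim N(0,I)$. Let $D(b,t)=E_W|\hat F(tv)|^2$. Its sample version is

$$D_n(b,t)=\frac1{n^2}\sum_{i,k}\cos[t\,b'(Z_i-Z_k)]\exp\left[-\frac{t^2}2\|P_b(Z_i-Z_k)\|^2\right]. \tag{6}$$

For a positive integer $N$, call a set $S$ *$N$-admissible* if it consists of at most $N$ multiples of $n^{-1/2}$ in $[1/N,N]$, and some $f\in\mathscr P(S)$ satisfies

$$(1-\epsilon)\,Ef[(1+1/N)Y]\ge1+1/N.$$

Fix a maximal $n^{-1/2}$-separated set $\mathscr A_n$ of unit vectors. Minimize

$$N+n\sum_{l=1}^p\sum_{t\in S_l}D_n(b_l,t) \tag{7}$$

over $N$, over $N$-admissible sets $S_1,\dots,S_p$, and over $b_1,\dots,b_p\in\mathscr A_n$ with Gram determinant at least $1/N$. There are finitely many candidates for each $N$. The estimate $\hat\beta_n$ is a unit vector orthogonal to the selected $b_l$, and is arbitrary if there is no candidate.

**PROOF OF THEOREM 1(a).** The constants below may depend on $G$, $p$ and $\epsilon$, but never on $K$ or $n$.

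*Step 1. The error cannot cancel an admissible set.* Let $S$ be $N$-admissible, with polynomial $f$, and let $v$ be a fixed vector with $\|v\|\le1+1/N$. Let $U$ be independent of $e$ and centered normal with variance $(1+1/N)^2-v'\Omega v$. Since $f\ge0$,

$$1+\frac1N\le(1-\epsilon)Ef[(1+1/N)Y]\le Ef(v'e+U)\le1+2\sum_{t\in S}|\hat K(tv)|.$$

Consequently

$$\max_{t\in S}|\hat K(tv)|\ge\frac1{2N^2}. \tag{8}$$

*Step 2. The minimum of (7) is bounded in probability.* For each $j$ there is $f\in\mathscr P(T_j)$ with $(1-\epsilon)Ef(Y)>1$. Choose a basis of the additive group generated by its frequencies, and collect it in a vector $\omega$. The frequencies are then $k_i'\omega$, with integer vectors $k_i$.

The coordinates of $\omega$ are rationally independent. By Kronecker's theorem, $1+\sum_ic_i\cos(k_i'x)\ge0$ for every vector $x$. Rounding the coordinates of $\omega$ to multiples of $n^{-1/2}$ therefore preserves nonnegativity. For a fixed $N_0$ and all large $n$, it produces an $N_0$-admissible set $S_j$ whose points are within $Cn^{-1/2}$ of $T_j$.

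Choose $b_j\in\mathscr A_n$ within $n^{-1/2}$ of $a_j$. The determinant condition holds if $N_0$ was taken large enough. Since $g_j$ is Lipschitz, for $t\in S_j$,

$$ED_n(b_j,t)\le D(b_j,t)+\frac1n\le E_W|g_j(tv'a_j)|^2+\frac1n\le\frac Cn.$$

Thus, given $\gamma>0$, there is an integer $L$ such that for all large $n$ the minimum of (7) is at most $L$ with probability at least $1-\gamma$. From now on constants may also depend on $L$.

*Step 3. A lower bound for $D$.* With $v=b+P_bW$, the number $q=P\{\|v\|\le1+1/L\}/L$ is positive and does not depend on $b$. Call a pair $(b,t)$ with $1/L\le t\le L$ *visible* if

$$P\{\|v\|\le1+1/L,\ |\hat K(tv)|\ge1/(2L^2)\}\ge q.$$

Visibility depends on $K$ but not on the data. By (8), for every $b$ and every $N$-admissible $S$ with $N\le L$, there is $t\in S$ such that $(b,t)$ is visible.

Put

$$s_j=\|P_ba_j\|,\qquad \rho_j=\min\{1,\ s_j+\operatorname{dist}(t,T_j)\},\qquad \rho=\min_j\rho_j.$$

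The variable $X_j=tv'a_j$ is normal with standard deviation $ts_j$. When $\|v\|\le2$ we have $|X_j|\le2L$ and $\big||X_j|-t\big|\le3Ls_j$. There are two cases.

If $s_j\le\rho_j/(8L)$, then on $\{\|v\|\le2\}$,

$$\operatorname{dist}(|X_j|,T_j)\ge\rho_j-4Ls_j\ge\rho_j/2.$$

Otherwise $X_j$ has standard deviation at least $\rho_j/(8L^2)$. Since $T_j\cap[0,2L+1]$ is finite, for $\kappa<1/2$,

$$P\{\|v\|\le2,\ \operatorname{dist}(|X_j|,T_j)<\kappa\rho_j\}\le C\kappa.$$

Fix $\kappa$ with $pC\kappa\le q/2$. For every visible pair we obtain

$$D(b,t)\ge\frac q{8L^4}\prod_{j=1}^p\inf\{|g_j(x)|^2:\ 0\le x\le2L,\ \operatorname{dist}(x,T_j)\ge\kappa\rho_j\}. \tag{9}$$

In particular, for each $\eta>0$, $D$ is bounded away from zero on the visible pairs with $\rho\ge\eta$.

If the zeros are simple, the $j$th factor in (9) is at least $c\rho_j^2$. No two $a_j$ are parallel, so all but at most one of the $\rho_j$ exceed a positive constant. In this case, therefore,

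$$D(b,t)^{1/2}\ge c\rho\qquad\text{for all visible pairs.} \tag{10}$$

*Step 4. Conclusion.* The statistic $D_n^{1/2}$ is the norm of an average of $n$ independent unit vectors in a Hilbert space, and $D^{1/2}$ is the norm of their mean. The bounded differences inequality gives

$$P\{|D_n^{1/2}-D^{1/2}|>(1+x)n^{-1/2}\}\le e^{-x^2/2},\qquad x>0. \tag{11}$$

Call a grid pair $(b,t)$ *accepted* if it is visible and $D_n(b,t)\le L/n$. There are $O(n^{(p+1)/2})$ grid pairs. By (9) and (11), the probability that some accepted pair has $\rho\ge\eta$ tends to zero.

Suppose that the zeros are simple. For $M\ge1$, at most $C(2^kM)^{p+1}$ grid pairs have $2^kM<\sqrt n\rho\le2^{k+1}M$. By (10) and (11), for large $M$ the probability that some accepted pair has $\sqrt n\rho>M$ is at most

$$\sum_{k\ge0}C(2^kM)^{p+1}\exp\left[-\tfrac12(c2^kM-\sqrt L-1)^2\right].$$

This tends to zero as $M\to\infty$.

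On the event of Step 2, each selected $b_l$ belongs to an accepted pair. Since $\beta_0$ is orthogonal to every $a_j$, we have $|b_l'\beta_0|\le\rho$ for that pair. The Gram determinant of the $b_l$ is at least $1/L$, so

$$\sin\theta(\hat\beta_n,\beta_0)\le C\max_l|b_l'\beta_0|.$$

As $\gamma$ is arbitrary, both assertions follow. □

Part (b) is proved in the Appendix.

## 3. General signals and the size of the bias

The upper bounds in this section use a minimum distance construction of the kind studied by Donoho and Liu (1988) and He and Simpson (1993).

Let $\mathscr M$ be a class of pairs $(G,K)$. The signals are either all distributions carried by hyperplanes or all Gaussian ones, and the errors range over $\mathscr K_\epsilon$ or $\mathscr K_\epsilon^+$. Let $\mathscr C(F)$ be the set of normals of the pairs in $\mathscr M$ with $G*K=F$. Define $\mathscr C_n$ similarly, requiring only that $G*K$ be within $n^{-1/3}$ of the empirical distribution on every half-space. The *center estimate* $\beta_n^c$ is a center of a smallest $\theta$-ball containing $\mathscr C_n$.

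If the true pair is in $\mathscr M$, then

$$\limsup_n\theta(\beta_n^c,\beta_0)\le\text{radius of }\mathscr C(F)\qquad\text{a.s.} \tag{12}$$

Indeed, the Vapnik–Chervonenkis inequality shows that almost surely $\beta_0\in\mathscr C_n$ for all large $n$. If $(G_n,K_n)$ are pairs contributing to $\mathscr C_n$, then $G_n*K_n\to F$ weakly by the Cramér–Wold theorem. Each $K_n$ gives mass at least $(1-\epsilon)/2$ to a fixed ball, so the $G_n$, and then the $K_n$, are tight. Their weak limits belong to $\mathscr M$. Hence all limit points of the sets $\mathscr C_n$ lie in $\mathscr C(F)$, and (12) follows.

*Arbitrary signals.* Let $\mathscr Z=\{w\perp\beta_0:\hat G(w)=0\}$. Call $\mathscr Z$ a *cylinder* if it is a union of parallel lines. The empty set counts as a cylinder.

**THEOREM 2.** *Let $G$ be any signal distribution in (1).*

(a) *If $\mathscr Z$ is not a cylinder, then $A(\epsilon,G)=0$ for all small $\epsilon$. For these $\epsilon$, the center estimate based on all signals and on $\mathscr K_\epsilon^+$ is strongly consistent for every $K\in\mathscr K_\epsilon^+$.*

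(b) *If $\mathscr Z$ is empty, then $A(\epsilon,G)>0$ for every $\epsilon>0$.*

*In particular, if $p=1$ or $G$ is elliptical, the minimax bias vanishes for some $\epsilon>0$ if and only if $\hat G$ has a real zero.*

**PROOF.** For each unit vector $u\perp\beta_0$ there are $w\in\mathscr Z$ and $s$ with $w+su\notin\mathscr Z$. The same $w$ and $s$ serve for all nearby $u$. By compactness, both points can always be taken in a fixed open ball $B$ of radius $R$ about the origin.

Suppose that $(1-\epsilon)e^{-R^2/2}>\epsilon$. Then no $\hat K$ with $K\in\mathscr K_\epsilon^+$ vanishes in $B$. So, within $B$, the zero set of $\hat F$ is invariant under displacements along any $\beta\in\mathscr C(F)$.

If some $\beta\in\mathscr C(F)$ differs from $\pm\beta_0$, let $u$ be the direction of its projection on $\beta_0^\perp$. A short step along $u$ is a short step along $\beta$ followed by one along $\beta_0$. Hence $\mathscr Z\cap B$ contains the whole chord in direction $u$ through each of its points. This contradicts the choice of $B$, and (12) gives (a). Part (b) is proved in the Appendix. □

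*Gaussian signals.* The next result covers all $\epsilon$, $\Delta$ and $p$. Comparisons of characteristic functions like the one in its proof are familiar from the estimation of a null distribution [Cai and Jin (2010)].

**THEOREM 3.** *Let $G$ be Gaussian, let $\Delta^2$ be the smallest positive eigenvalue of its covariance $\Sigma$, and put $\delta=(1-\epsilon)^{-2}-1$. Then*

$$\frac12\arcsin\min\left\{1,\frac\delta{\Delta^2}\right\}\le A(\epsilon,G)\le\arcsin\min\left\{1,\frac{4\delta}{\Delta^2},\frac{1+\delta}{\Delta^2}\right\}.$$

*The upper bound holds for the center estimate based on Gaussian signals and on $\mathscr K_\epsilon$.*

**PROOF.** Rotate $G$ about its mean through an angle $\psi$, in the plane spanned by $\beta_0$ and an eigenvector for $\Delta^2$. Then $\Sigma-\tilde\Sigma=c(uu'-vv')$, with $u,v$ orthonormal and $c=\Delta^2\sin\psi$. The errors $K=N(0,I+cvv')$ and $\tilde K=N(0,I+cuu')$ give the same $F$. Both dominate $(1+c)^{-1/2}N(0,I)$, so they are in $\mathscr K_\epsilon$ when $c\le\delta$. The lower bound follows from (4).

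Conversely, suppose that $G*K=\tilde G*\tilde K$ with $\tilde G$ Gaussian, and let $c$ be the operator norm of $\Sigma-\tilde\Sigma$. Project on a corresponding eigenvector. After exchanging the two models if necessary, the projected errors satisfy $\tilde K_1=K_1*N(m,c)$ for some $m$.

If $c>0$, the density of $\tilde K_1$ is continuous, at most $(2\pi c)^{-1/2}$ and at least $(1-\epsilon)\phi$. Thus $c\le1+\delta$, which is at most $4\delta$ if $\delta\ge1/3$.

If $\delta<1/3$, put $x=\epsilon\exp(1)/(1-\epsilon)$, so that $x\le1.36\,\delta$. The characteristic functions at $\sqrt2$ give $1-x\le(1+x)\exp(-c)$. Hence $c\le2x/(1-x^2)\le4\delta$.

Finally, the normal $\tilde\beta$ of $\tilde G$ satisfies

$$\Delta^2\sin\theta(\tilde\beta,\beta_0)\le\|\Sigma\tilde\beta\|=\|(\Sigma-\tilde\Sigma)\tilde\beta\|\le c,$$

and (12) applies. □

**REMARK 3.** Up to absolute constants, the minimax bias is $\min\{1,\epsilon/[(1-\epsilon)\Delta]^2\}$. It decreases with the square of the signal-to-noise ratio. The bias of the center estimate stays below $\pi/2$ whenever $\epsilon<1-1/\Delta$.

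*The derivative at zero.* Let $p=1$ and $z=\mu+\xi a$, with $\|a\|=1$. Suppose that $\xi$ has characteristic function $\exp\Psi$, where $\Psi(0)=0$ and

$$\Psi\text{ is three times continuously differentiable, with }\Psi''\text{ and }\Psi'''\text{ bounded.} \tag{13}$$

This holds for every infinitely divisible distribution with a finite third moment. Let $\lambda$ be the real integrable function with $\hat\lambda(t)=-i\Psi'(t)e^{-t^2/2}$, and put

$$J=\min_{c\in R}\int|\lambda(x)-c\phi(x)|\,dx.$$

Since $\xi$ is nondegenerate, $J>0$. The next theorem is proved in the Appendix.

**THEOREM 4.** *If $p=1$ and (13) holds, then*

$$\lim_{\epsilon\to0}\frac{A(\epsilon,G)}\epsilon=\frac{\sqrt{\pi/2}}J.$$

*The limit is attained by the center estimate based on all signals and on $\mathscr K_\epsilon$.*

For a Gaussian signal, $\lambda(x)=\Delta^2x\phi(x)$ after centering, and the limit is $\pi/(2\Delta^2)$. For an exponential signal with standard deviation $\Delta$, $\lambda/\Delta$ is a probability density, so the limit is at least $\sqrt{\pi/2}/\Delta$. For large $\Delta$, then, the Gaussian signal is the more favorable of the two.

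## 4. An extension and some limitations

*Errors without a Gaussian part.* Suppose only that the errors are independent of the signal and that $P\{\|e\|\le r\}\ge1-\epsilon$, for a given $r$. In the definition of admissibility, replace $Ef[(1+1/N)Y]$ by the minimum of $f$ on $|x|\le(1+1/N)r$. Step 1 then holds with $U=0$, and the other steps are unchanged. So, under Condition F, the consistency and rate in Theorem 1(a) hold uniformly over this class of errors, provided that each $\mathscr P(T_j)$ contains an $f$ with

$$(1-\epsilon)\min_{|x|\le r}f(x)>1.$$

For a signal uniform on a segment of length $\ell$ in the plane, such an $f$ exists when $1-\epsilon>2r/\ell$. This condition is sharp. When it fails, a uniform error on any centered segment of length $\ell$ is allowed, and the signal and the error can exchange roles.

*Limitations.* Independence of the signal and the gross errors is essential, and the positive results do not cover arbitrary outlying observations. Zero bias also requires exact zeros. For $p=1$, a sign change of the characteristic function of a symmetric signal survives small symmetric perturbations, but an asymmetric perturbation can remove it.

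We have not settled the case $\epsilon=\epsilon^*$, nor found the exact threshold for $p>1$ without independent factors. The constants in the rate of Theorem 1(a) depend on $G$ and $p$, and no claim is made about the cost of computing the estimates.

## APPENDIX

**Proofs of Theorems 1(b), 2(b) and 4.** We use Wiener's theorem in the following form [Rudin (1991), Theorem 9.3]: if $h$ is bounded, $k$ is integrable and $k*h=0$, then the distribution $\hat h$ is supported by the zeros of $\hat k$.

For a distribution $G$ on $R^{p+1}$, let

$$\bar m(G)=\sup\left\{\int f\phi:\ f\ge0\text{ bounded},\ E_Gf(x+z)=1\text{ for almost all }x\right\}.$$

Fix an even probability density $Q$ on the line whose Fourier transform is smooth and compactly supported, and put $Q_R(x)=RQ(Rx)$.

Three lemmas are needed. Lemma 1 relates $\bar m$ to the zeros. Lemma 2 is used to turn an approximation in $L^1$ into a pointwise inequality. Lemma 3 constructs the two error distributions.

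**LEMMA 1.** *If $\hat G$ has no zeros, then $\bar m(G)=1$. If $G_j$ is the distribution of $\xi_ja_j$ in Condition F, then $\bar m(G_j)\le m(T_j)$.*

**PROOF.** Let $f$ be as in the definition of $\bar m$. Then $h=f-1$ is annihilated by convolution with the reflection of $G*\phi$. If $\hat G$ has no zeros, Wiener's theorem gives $h=0$.

For $G_j$, Fubini's theorem allows us to work on each line parallel to $a_j$. On almost every such line, $\hat h$ is supported by $\pm T_j$. So $h*Q_R$ is bounded and has a finitely supported transform, and is therefore a trigonometric polynomial with frequencies in $\pm T_j$. The even part of $f*Q_R=1+h*Q_R$ belongs to $\mathscr P(T_j)$. Hence $\int(f*Q_R)\phi\le m(T_j)$. Let $R\to\infty$. □

**LEMMA 2.** *Given $G$ and $\tau>0$, there is $c>0$ with the following property. For every integrable $r\ge0$ there is $M_r\ge0$ with*

$$G*M_r\ge r*\phi_\tau,\qquad\int M_r=c^{-1}\int r.$$

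*The same $c$ serves for all rotated copies of $G$.*

**PROOF.** Take a ball $B$ with $G(B)>0$, and let $x_0=E(z\mid z\in B)$. Apply Jensen's inequality, conditionally on $z\in B$, to

$$\frac{\phi_\tau(x-z)}{\phi_\tau(x-x_0)}=\exp\left[\frac{(z-x_0)'(x-x_0)}{\tau^2}-\frac{\|z-x_0\|^2}{2\tau^2}\right].$$

This gives $G*\phi_\tau(x)\ge c\phi_\tau(x-x_0)$ for some $c>0$. Put $M_r(x)=c^{-1}(r*\phi_\tau)(x+x_0)$. □

**LEMMA 3.** *Suppose that $(1-\epsilon)\bar m(G)<1$. If $\tilde G$ is the image of $G$ under a rotation close enough to the identity, there are $K,\tilde K\in\mathscr K_\epsilon$ with $G*K=\tilde G*\tilde K$.*

**PROOF.** Write $\bar m=\bar m(G)$. In real $L^1(R^{p+1})$, consider the subspace $\{G*M:M\in L^1\}$ and the convex set $\{\phi+h:h\ge0,\ \int h\le\bar m-1\}$. We claim that the distance between them is zero.

If not, the Hahn–Banach theorem gives a bounded $g$ which annihilates the subspace and has a positive infimum on the convex set. The first property says that $E_Gg(x+z)=0$ almost everywhere. As $g\ne0$, its essential infimum must be negative, and we scale it to be $-1$. The second property then gives $\int g\phi>\bar m-1$. So $f=1+g$ contradicts the definition of $\bar m$, and the claim follows.

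Thus, for any $\eta>0$, there is $M_0\in L^1$, possibly of both signs, with

$$\int M_0\le\bar m+\eta,\qquad\int r\le\eta,\quad\text{where }r=(\phi-G*M_0)^+.$$

Translation is continuous in $L^1$. So $\tilde r=(\phi-\tilde G*M_0)^+$ has integral at most $2\eta$ if the rotation is small enough. Obtain $M_r$ and $\tilde M_{\tilde r}$ from Lemma 2 for $G$ and $\tilde G$, respectively, and set

$$M=M_0*\phi_\tau+M_r+\tilde M_{\tilde r}.$$

Both $G*M$ and $\tilde G*M$ are at least $\phi*\phi_\tau\ge(1+\tau^2)^{-(p+1)/2}\phi$. Moreover $\int M\le\bar m+\eta+3\eta/c$.

Choose first $\tau$ and then $\eta$ so small that $(1-\epsilon)(1+\tau^2)^{(p+1)/2}\int M\le1$. Then

$$K=\frac{\tilde G*M}{\int M},\qquad\tilde K=\frac{G*M}{\int M}$$

are probability densities which dominate $(1-\epsilon)\phi$, and $G*K=\tilde G*\tilde K$. □

**PROOF OF THEOREMS 1(b) AND 2(b).** Theorem 2(b) follows from Lemmas 1 and 3 and (4).

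For Theorem 1(b), take $\mu=0$ and choose $j$ with $(1-\epsilon)m(T_j)<1$. The orthogonal complement of $\{a_l:l\ne j\}$ is a plane containing $\beta_0$. A small rotation in this plane moves $\beta_0$ and fixes every factor except the $j$th. Lemmas 1 and 3 give $K,\tilde K\in\mathscr K_\epsilon$ with $G_j*K=\tilde G_j*\tilde K$. Convolve both sides with the distributions of the other factors. □

**PROOF OF THEOREM 4.** Replacing $\xi$ by $\xi-c$ replaces $\lambda$ by $\lambda-c\phi$. We may therefore assume that $z=(\xi,0)'$ and $J=\int|\lambda|$. Write $(x,y)$ for points and $(t,s)$ for frequencies, and put $\Lambda=\sqrt{2/\pi}\,J$.

*Lower bound.* Let $G_\psi$ be $G$ rotated through $\psi$. Let $\mathscr R_\psi$ be the operator which multiplies Fourier transforms by $\exp[\Psi(t)-\Psi(t\cos\psi+s\sin\psi)]$, so that $G_\psi*\mathscr R_\psi k=G*k$.

Suppose that $k$ is a finite combination of normal densities. Then

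$$\mathscr R_\psi k=k+\psi\dot k+o(\psi)\quad\text{in }L^1, \tag{14}$$

where $\dot k$ has transform $-s\Psi'(t)\hat k$. Indeed, by (13) the exponent and its first two derivatives are $O[\psi(1+t^2+s^2)]$. Dominated convergence gives the expansion of the transforms in the Sobolev space $H^2(R^2)$, and $\|f\|_1\le C\|\hat f\|_{H^2}$.

Fix $0<\tau<1$ and $\eta>0$, and let $k_0=\phi_{\sqrt{1-\tau^2}}$. Then $\int\dot k_0=0$. As $\tau\to0$, $\dot k_0$ tends in $L^1$ to $-\lambda(x)y\phi(y)$, whose norm is $\Lambda$.

Choose a positive combination $h$ of normal densities within $\eta$ in $L^1$ of the negative part of $\dot k_0$. Put $k=k_0+\psi h$. By (14), $r=(k_0-\mathscr R_\psi k)^+$ has integral at most $2\eta\psi$ for small $\psi$. With $M_r$ from Lemma 2, let

$$K=k*\phi_\tau+G_\psi*M_r,\qquad\tilde K=(\mathscr R_\psi k)*\phi_\tau+G*M_r.$$

Both functions dominate $\phi$, and $G*K=G_\psi*\tilde K$. Their common mass is at most $1+\psi C$, where $C=\|\dot k_0\|_1/2+\eta+2\eta/c$.

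For $\psi=\epsilon/C$ they belong to $\mathscr K_\epsilon$ after normalization. By (4), $\liminf A(\epsilon,G)/\epsilon\ge1/(2C)$. Letting $\eta\to0$ and then $\tau\to0$ gives the lower bound $1/\Lambda$.

*Upper bound.* By duality there is $h_1$ with $|h_1|\le1$, $\int h_1\phi=0$ and $\int h_1\lambda=J$. Let $h_2=\operatorname{sign}$. Truncate both functions to $[-R,R]$ and convolve them with $Q_R$. Then restore $\int h_1\phi=0$ by subtracting a small multiple of $Q$, and rescale so that $|h_1|\le1$.

The product $h(x,y)=h_1(x)h_2(y)$ is odd in $y$, integrable and bounded by 1. It is continuous, vanishes at infinity and has a compactly supported transform. For large $R$, the number

$$\Lambda_h=\iint h(x,y)\lambda(x)y\phi(y)\,dx\,dy$$

is as close to $\Lambda$ as we please.

Suppose that $G*K=\tilde G*\tilde K$, where $\tilde G$ is any distribution on a line, and $K,\tilde K\in\mathscr K_\epsilon$ have contaminating parts $H,\tilde H$. Rotate the axes so that this line is $y=\nu$, and let the true line have direction $(\cos\psi,\sin\psi)$, with $|\psi|\le\pi/2$. For some characteristic function $\tilde g$,

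$$\exp[\Psi(t\cos\psi+s\sin\psi)]\,\hat K(t,s)=\tilde g(t)e^{is\nu}\hat{\tilde K}(t,s). \tag{15}$$

All remainders below are uniform in $K$, $\tilde K$ and $\tilde G$, and on bounded sets of frequencies. With $V=\tilde H-H$,

$$\log(\hat{\tilde K}/\hat K)=\epsilon e^{(t^2+s^2)/2}\hat V+O(\epsilon^2).$$

Taking moduli in (15) at $t=0$ gives $|\exp\Psi(s\sin\psi)|=1+O(\epsilon)$ for $|s|\le1$. Since $\xi$ is nondegenerate, $\psi\to0$ as $\epsilon\to0$.

Now divide (15) by the same identity at $(t,-s)$, and take logarithms continuously from $s=0$. Expanding in $\psi$ gives

$$is\,e^{-s^2/2}[\psi\hat\lambda(t)-\nu\hat\phi(t)]=\frac\epsilon2[\hat V(t,s)-\hat V(t,-s)]+O(\epsilon^2+\psi^2).$$

The left side is the transform of $[\psi\lambda(x)-\nu\phi(x)]y\phi(y)$. Integration against $h$, by Parseval's formula, eliminates $\nu$:

$$\psi\Lambda_h=\epsilon\int h\,d(\tilde H-H)+O(\epsilon^2+\psi^2).$$

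In particular $\psi=O(\epsilon)$. Returning to the original axes changes $h$ by $o(1)$ in the supremum norm. So the last equation holds in those axes too, with remainder $o(\epsilon)$.

Subtract the equations for two members of $\mathscr C(F)$, with angles $\psi_1$ and $\psi_2$. This gives

$$|\psi_1-\psi_2|\Lambda_h\le\epsilon\left|\int h\,d(\tilde H_1-\tilde H_2)\right|+o(\epsilon)\le2\epsilon+o(\epsilon).$$

Hence $\mathscr C(F)$ has radius at most $\epsilon/\Lambda_h+o(\epsilon)$. Apply (12) and let $\Lambda_h\to\Lambda$. □

## REFERENCES

BICKEL, P. J. and RITOV, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* **15** 513–540.

CAI, T. T. and JIN, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** 100–145.

CANNON, M. (1976). Blind deconvolution of spatially invariant image blurs with phase. *IEEE Trans. Acoust. Speech Signal Process.* **24** 58–63.

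CARROLL, R. J. and WELSH, A. H. (1988). A note on asymmetry and robustness in linear regression. *Amer. Statist.* **42** 285–287.

DIAKONIKOLAS, I., GAO, C., KANE, D. M., PENSIA, A. and XIE, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

GENNERY, D. B. (1973). Determination of optical transfer function by inspection of frequency-domain plot. *J. Opt. Soc. Amer.* **63** 1571–1577.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

REIERSØL, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18** 375–389.

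RUDIN, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill, New York.

XIE, D., GAO, C. and LAFFERTY, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.

ZAMAR, R. H. (1989). Robust estimation in the errors-in-variables model. *Biometrika* **76** 149–160.

ZAMAR, R. H. (1992). Bias robust estimation in orthogonal regression. *Ann. Statist.* **20** 1875–1888.
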